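# A Short Proof of the Graph-Based Inference Theorem for Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Shachter [1991] stated that, for a collection of undirected graphs on a finite set of elements, node deletion and graph combination produce exactly the independence statements derivable by symmetry, decomposition, weak union, and contraction. His argument asserts, but does not show, that graph combination produces only derivable statements. This paper gives a short and complete proof of the theorem in its original setting, with one element per node and statements on disjoint sets. Every statement in a combined graph is obtained by the same calculation, which uses contraction once and needs no case analysis.

## 1. INTRODUCTION

The graphoid axioms [Dawid, 1979; Pearl, 1988] are rules for deducing one conditional independence statement from others. Collections of undirected graphs were studied as a representation for such statements by Paz [1987] and Geiger [1987]. Shachter [1991, Theorem 2] connected the two: on a finite set of elements, two transformations of these collections have the same deductive power as the four axioms, intersection being excluded.

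This paper gives a simple proof of that theorem. Shachter's argument consists of two inductions. The first follows a derivation and simulates each contraction by a graph combination. The second must show that the statements in a combined graph are derivable, and this step is left without proof. We know of no published completion.

The closest written arguments concern directed graphs. Verma and Pearl [1988, Theorem 2] attach one node at a time to a directed graph, and distinguish four cases according to where that node occurs in the statement to be derived. Lauritzen et al. [1990] give a corresponding argument for moral graphs. In the probabilistic setting, Dawid and Lauritzen [1993] glue Markov distributions along a complete separator.

Three ideas are taken from this earlier work. The simulation of contraction by combination is Shachter's. Enlarging a separation to a partition of the nodes, and observing that a complete set cannot meet both sides, are standard devices, used for example by Lauritzen et al. [1990]. The simplification here is to remove all of the new nodes from the partition at once, wherever they lie, and to restore them with a single contraction. There are then no cases, no induction on the new nodes, and no restriction on the old graph. The other direction becomes a check that one set of statements is closed under the axioms. No outside result is used.

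Section 2 fixes the notation, and Section 3 describes the graphs and their transformations. Section 4 contains the proof of the theorem. The remaining material is not needed for that proof: Section 5 shows that the two systems also agree in depth, and Section 6 gives two examples.

## 2. NOTATION AND BASIC CONCEPTS

Let U be a finite set of **elements**. An **independence statement** I(X, Z, Y) is a triple of disjoint, possibly empty, subsets of U, read as "X is independent of Y given Z." Following Shachter, we call these four rules the **graphoid axioms**, although they are now usually called the semi-graphoid axioms:

**Symmetry:** I(X, Z, Y) ⇒ I(Y, Z, X);

**Decomposition:** I(X, Z, Y ∪ W) ⇒ I(X, Z, Y);

**Weak Union:** I(X, Z, Y ∪ W) ⇒ I(X, Z ∪ Y, W);

**Contraction:** I(X, Z, Y) and I(X, Z ∪ Y, W) ⇒ I(X, Z, Y ∪ W).

Here X, Y, Z, and W are disjoint. A statement is **derivable** from a set of statements if it can be reached from them by finitely many applications of these rules. By symmetry, decomposition and weak union may be applied to either outer set, and we do so without comment.

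## 3. MULTIPLE UNDIRECTED GRAPHS

All graphs are simple and undirected, and their nodes are elements of U. A graph **satisfies** I(X, Z, Y) if it contains X ∪ Y ∪ Z and each of its paths from X to Y meets Z. Paths may repeat nodes, which does not affect this definition. The statements satisfied by one graph are closed under symmetry, decomposition, and weak union, because the condition survives exchanging X and Y, shrinking Y, and enlarging Z.

A **multiple undirected graph** (MUG) is a set of graphs. It satisfies a statement if one of its graphs does. Each of the following transformations adds one graph to a MUG and keeps all of the old ones.

**Node deletion.** Take a graph G in the MUG and a node v of G. The new graph is formed from G by joining every two neighbors of v and then removing v.

**Graph combination.** Take a statement I(X, Z, Y) satisfied by the MUG, and a graph G in the MUG whose node set is exactly X ∪ Z. The new graph, called the **combination** of G with I(X, Z, Y), is formed from G by adding the nodes in Y and joining every two nodes in Y ∪ Z.

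**Theorem 1.** The graph obtained from G by deleting v satisfies exactly those statements of G which do not mention v.

**Proof:**

Consider a path whose ends are different from v. If it is a path in G, each visit to v can be skipped, since any two neighbors of v are adjacent in the new graph. If it is a path in the new graph, each added arc can be replaced by two arcs through v. Neither change affects the ends of the path, or the set of nodes other than v that it visits. Q. E. D.

## 4. EQUIVALENCE WITH THE GRAPHOID AXIOMS

**Theorem 2** [Shachter, 1991]. Let M be a MUG over U, and let 𝓘 be the set of statements it satisfies. A statement is derivable from 𝓘 if and only if some finite sequence of node deletions and graph combinations turns M into a MUG that satisfies it.

**Proof:**

*Every derivable statement can be obtained graphically.* There are only finitely many graphs on subsets of U, so we can transform M until neither transformation yields a new graph. Call the result M*. The statements satisfied by M* include 𝓘 and are closed under the first three axioms. It remains to check contraction.

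Suppose M* satisfies I(X, Z, Y) and I(X, Z ∪ Y, W). Take a graph satisfying the first statement and delete its nodes outside X ∪ Z ∪ Y. By Theorem 1, this gives a graph G in M* with node set X ∪ Z ∪ Y in which every arc leaving X ends in Z. The combination of G with I(X, Z ∪ Y, W) is also in M*, and it has no new arc at X. It therefore satisfies I(X, Z, Y ∪ W).

*Every statement obtained graphically is derivable.* By Theorem 1, node deletion adds no statements. By induction on the number of transformations, it suffices to prove the following.

> (∗) If H is the combination of G with I(X, Z, Y), then each statement satisfied by H is derivable from I(X, Z, Y) and one statement satisfied by G.

Let H satisfy I(A, C, B). Enlarge A to include all nodes reachable from it by paths avoiding C, and enlarge B to include all remaining nodes outside C. By decomposition, it is enough to derive the enlarged statement. Now A, C, and B partition the nodes of H, and no arc joins A to B. The complete set Y ∪ Z cannot meet both A and B, so by symmetry we may assume that A ⊆ X.

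Put B₀ = B ∖ Y and C₀ = C ∖ Y. Then A, C₀, and B₀ partition X ∪ Z, the node set of G, and no arc of G joins A to B₀. Hence we have

| | Statement | Reason |
|---|---|---|
| (1) | I(A, C₀, B₀) | satisfied by G |
| (2) | I(A, C₀ ∪ B₀, Y) | weak union on I(X, Z, Y), moving X ∖ A |
| (3) | I(A, C₀, B₀ ∪ Y) | contraction of (1) and (2) |
| (4) | I(A, C, B) | weak union on (3), moving C ∩ Y |

The last line uses B₀ ∪ Y = B ∪ (C ∩ Y), which holds because A does not meet Y. Q. E. D.

Some authors require the outer sets of a statement to be nonempty. The proof also works under that convention. Only line (1) can then fail to be a statement, namely when B₀ is empty, and in that event line (2) is already line (3).

## 5. EXTENSION TO THE DEPTH OF AN INFERENCE

Each half of the proof trades one contraction for one combination, so the two systems can be compared more closely.

Regard a derivation as a tree with its leaves in 𝓘. Its **depth** is the greatest number of contractions on a branch. Likewise, regard the construction of a graph as a tree with its leaves in M. A deletion has one input. A combination has two inputs, the graph being extended and a graph satisfying the statement used. The depth of a construction is the greatest number of combinations on a branch.

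**Theorem 3.** Let M and 𝓘 be as in Theorem 2, and let d ≥ 0. A statement has a derivation of depth at most d if and only if it is satisfied by a graph having a construction of depth at most d.

**Proof:**

Given a derivation, use induction on its tree. The first three axioms require no change of graph. For a contraction, the first half of the proof of Theorem 2 applies some deletions and then one combination to the graphs for the two premises.

Given a construction, use induction on its tree, treating all statements of the constructed graph together. A deletion adds no statements. For a combination, lines (1)–(4) use one contraction. One of its premises is satisfied by the first input. The other follows without contraction from a statement satisfied by the second input. Q. E. D.

## 6. EXAMPLES

### 6.1 A COMBINED GRAPH

Write sets by listing their elements. Let G be the path a – b – c, and combine it with I(ab, c, yw). The result H consists of this path and a triangle on c, y, and w. It satisfies I(a, by, w), in which one new node is in the separating set and the other is not.

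Enlargement gives A = a, C = by, and B = cw, so C₀ = b and B₀ = c. The four lines of the calculation are

I(a, b, c), I(a, bc, yw), I(a, b, cyw), I(a, by, cw),

and decomposition then gives I(a, by, w).

### 6.2 DIRECTED GRAPHS AND MORAL GRAPHS

Take a directed acyclic graph on a nonempty set U, and order its nodes so that parents precede their children. Its **input list** contains, for each node v, the statement I(v, P(v), R(v)), where P(v) is the set of parents of v and R(v) is the set of the other earlier nodes. A set S is **ancestral** if it contains the parents of all its members. The **moral graph** of S has node set S, and is formed by making {v} ∪ P(v) complete for each v in S.

Every statement satisfied by the moral graph of an ancestral set is derivable from the input list [Lauritzen et al., 1990]. Shachter [1991, Section 6.2] observed that moral graphs are built by repeated combination, and with (∗) this observation becomes a proof.

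Use induction on the size of S. If S is empty, the only statement is I(∅, ∅, ∅), which follows from the first statement in the list. Otherwise, let v be the last node of S. Then T = S ∖ {v} is ancestral, and the moral graph of S is the combination of the moral graph of T with I(T ∖ P(v), P(v), v). This statement follows from the list by decomposition and symmetry, so (∗) completes the induction.

## 7. CONCLUSIONS

The equivalence between Shachter's transformations and the graphoid axioms rests on two features of a combined graph. It has no new arcs at X, which lets combination carry out a contraction. Its new arcs lie in one complete set, which lets a single contraction account for each of its separations. Together with the fact that deletion preserves separation among the remaining nodes, these give the whole theorem.
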